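\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\CC}{\mathsf{CC}}
\newcommand{\IS}{\mathsf{IS}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\title{Optimal Deterministic Graph Reconstruction\\ by Counting Connected Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oracle reports the number of connected components in any induced subgraph of a hidden graph with $n$ vertices and $m$ edges. Black, Mazumdar, Saha and Xu (COLT 2025) gave a randomized adaptive algorithm that, given $m$, recovers the graph with $O(\frac{m\log n}{\log m})$ queries in expectation, and they proved a matching lower bound. We attain this bound in the worst case with a \emph{deterministic} polynomial-time algorithm, which needs only a constant number of rounds of adaptivity. When nothing is known about $m$, we obtain the same query bound deterministically in $\log\log m+O(1)$ rounds. We show that this last round bound is tight up to an additive constant.
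\end{abstract}

\section{Introduction}

In graph reconstruction we know the vertex set of a graph $G=(V,E)$ and must determine $E$ with few calls to an oracle. Write $n=|V|$ and $m=|E|$. Two well-studied oracles take a set $S\subseteq V$ and describe the induced subgraph $G[S]$.

\begin{itemize}
\item \emph{Independent set ($\IS$) queries} reveal whether $G[S]$ has an edge. Angluin and Chen \cite{AC08} gave a deterministic algorithm with $O(m\log n)$ such queries.
\item \emph{Additive queries} reveal how many edges $G[S]$ has. Here coin-weighing techniques save a factor of $\log m$ \cite{GK00,CK10,Maz10}.
\end{itemize}

\paragraph{Connected Component Count Queries.}
Black, Mazumdar, Saha and Xu \cite{BMSX25} introduced the $\CC$-query, whose answer is the number of connected components of $G[S]$. Although this number is not a linear function of the edge set, they showed that the factor $\log m$ can still be saved. Their main theorem is a randomized polynomial-time algorithm that takes an upper bound $M\ge m$ and makes $O(\frac{M\log n}{\log M})$ adaptive queries in expectation. They proved this optimal. They also showed that one round requires $\Omega(n^2)$ queries, even if $m=O(n)$, and that $O(M\log n+n\log^2n)$ randomized queries suffice in two rounds.\footnote{The queries of a round may depend only on the answers from earlier rounds.}

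Their optimal algorithm uses randomness both to classify vertices by degree and to sample induced subgraphs without cycles. The best earlier deterministic bounds that we know for general graphs are $O(m\log n)$, inherited from $\IS$-queries, and $O((n+m)\log\frac{n^2}{n+m})$, by binary search \cite[Lemma 2.3]{BMSX25}. For $m\le n^{2-\varepsilon}$, both miss the optimum by a factor $\Omega(\log m)$.

\subsection{Results}

Our main result closes this gap, and does so with bounded adaptivity.

\begin{theorem}[Deterministic Algorithm]\label{thm:main}
There is a deterministic polynomial-time algorithm that, given $V$ and a number $2\le M\le n^2$, reconstructs every graph on $V$ with at most $M$ edges using $O(\frac{M\log n}{\log M})$ $\CC$-queries in the worst case and $O(1)$ rounds.
\end{theorem}

By \cite[Theorem 1.2]{BMSX25}, the query bound is optimal even among randomized algorithms with unlimited adaptivity. That paper asks how many rounds the optimal query bound requires. Theorem~\ref{thm:main} shows that an absolute constant suffices, even without randomness. Our constant is large, and we have not tried to reduce it. For comparison, the deterministic constant-round algorithm of Abasi and Bshouty \cite{AB19} for $\IS$-queries makes $m^{2+\varepsilon}\log n$ queries.

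The bound $M$ is used in only one round of our algorithm. Replacing that round removes the need for it.

\begin{theorem}[Unknown Number of Edges]\label{thm:unknown}
There is a deterministic polynomial-time algorithm that, given only $V$, reconstructs every graph on $V$. On a graph with $m\ge2$ edges it uses $O(\frac{m\log n}{\log m})$ $\CC$-queries and $\log_2\log_2 m+O(1)$ rounds.
\end{theorem}

A deterministic algorithm cannot avoid these extra rounds.

\begin{theorem}[Round Lower Bound]\label{thm:lower}
Let $n\ge2$ and $C\ge1$. Suppose that a deterministic algorithm, given only $V$, reconstructs every graph $G=(V,E)$ with at most $C(|E|+n)$ $\CC$-queries. Then it uses at least $\log_2\log_2 n-\log_2\log_2(6C)$ rounds on the complete graph.
\end{theorem}

Since $\frac{m\log n}{\log m}=O(m+n)$, the worst-case round complexity of deterministic query-optimal reconstruction with unknown $m$ is $\log_2\log_2 n\pm O(1)$.

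\paragraph{Paper Overview.}
Section~\ref{sec:prelim} collects tools for hashing, coin weighing and searching. Section~\ref{sec:overview} explains the ideas behind Theorem~\ref{thm:main}, Section~\ref{sec:key} treats bipartite graphs with known sides, and Section~\ref{sec:details} reduces the general case to that one. Theorems~\ref{thm:unknown} and~\ref{thm:lower} are proved in Sections~\ref{sec:unknown} and~\ref{sec:lower}.

\subsection{Other Related Works}

If $G$ is promised to be a disjoint union of cliques, the task is to learn a partition from rank queries. Chakrabarty and Liao \cite{CL24} solve this case deterministically with $O(n)$ queries. The round complexity of learning partitions is studied in \cite{BMS25,CDS26}. Recurrences like the ones behind our $\log\log$ bounds occur in \cite{BMS25} and go back to Valiant's work on parallel maximum finding \cite{Val75}.

Harviainen and Parviainen \cite{HP26} study a stronger oracle that lists the components of $G[S]$, and give bounds in terms of maximum degree, treewidth and degeneracy. Corollary~2 in the arXiv version of their paper states a deterministic $O(\frac{m\log n}{\log m})$ bound for that oracle. It is derived there by simulating the algorithm of \cite{BMSX25}, which is randomized. Theorem~\ref{thm:unknown} supplies a proof of the deterministic statement.

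\section{Preliminaries}\label{sec:prelim}

Graphs are simple and undirected, logarithms have base $2$, and $[K]=\{1,\dots,K\}$. We write $e(S)$ for the number of edges of $G[S]$ and $\deg(v,S)$ for the number of neighbors of $v$ in $S$. For a vector $x$ we write $x(S)=\sum_{u\in S}x_u$. Subroutines that run in parallel share their rounds. Every algorithm below is deterministic and runs in time polynomial in $n$ for the parameters we use.

A $\CC$-query on $S$ is equivalent to a query for the \emph{rank}
\[
\rk(S)=|S|-\CC(S),
\]
which is the largest number of edges of a forest contained in $G[S]$. We work with the rank throughout.

\begin{fact}\label{fact:rank}
Let $S\subseteq V$.
\begin{enumerate}
\item[(a)] $\rk(S)\le e(S)$, with equality if and only if $G[S]$ is a forest.
\item[(b)] $G[S]$ has at most $2\,\rk(S)$ non-isolated vertices, and $e(S)\le\rk(S)^2$.
\item[(c)] If $S_1,\dots,S_t\subseteq S$ are disjoint, then $\sum_i\rk(S_i)\le\rk(S)$. In particular, $\rk$ is monotone.
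\item[(d)] For $Y\subseteq S$, we have $\rk(S\setminus Y)<\rk(S)$ if and only if $Y$ contains a non-isolated vertex of $G[S]$.
\end{enumerate}
\end{fact}

\begin{proof}
Parts (a) and (c) follow from the description of $\rk$ by forests. For (b), a component with $k\ge2$ vertices adds $k-1$ to the rank, and has at most $2(k-1)$ vertices and $\binom k2\le(k-1)^2$ edges. For (d), deleting $v$ lowers the rank by the number of components of $G[S\setminus\{v\}]$ adjacent to $v$.
\end{proof}

To treat small instances uniformly, we measure costs with the increasing function
\[
\lambda(w)=\frac{w+4}{\log(w+4)}\qquad(w\ge0),
\]
which is $\Theta(w/\log w)$ for $w\ge2$. Note that $w^{1-\varepsilon}=O(\lambda(w))$ for every fixed $0<\varepsilon<1$. Separating the cases $w>Q$ and $w\le Q$ gives
\begin{equation}\label{eq:lambda}
\lambda(w)\le\frac{3w}{\log Q}+2Q\qquad\text{for all }Q\ge2.
\end{equation}
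The choice $Q=2w^{1/8}$ shows that an instance can be cut into many pieces at no asymptotic cost.

\begin{fact}\label{fact:sum}
If $w\ge1$, the numbers $w_1,\dots,w_t\ge0$ sum to at most $w$, and $t=O(w^{3/4})$, then $\sum_i\lambda(w_i)=O(\lambda(w))$.
\end{fact}

\subsection{Useful Subroutines}

In this subsection $N\ge2$ is a known integer bound on the size of the set under consideration. It may be much smaller than $n$.

We begin with a small family of partitions in which no pair is often together. Such a family is a code of large distance. The greedy construction below is standard; compare Porat and Rothschild \cite{PR11}.

\begin{lemma}[Hash Families]\label{lem:hash}
Given a set $U$ with $|U|\le N$ and an integer $K\ge1$, one can construct in time polynomial in $N$ and $K$ a list of $K\lceil\log N\rceil$ maps $h\colon U\to[K]$ such that any two distinct elements collide under at most a $4/K$ fraction of the maps.
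\end{lemma}

\begin{proof}
We build the maps one at a time. Give weight $2^c$ to a pair that has collided $c$ times so far, and let $\Psi$ be the total weight. To build the next map, process the elements in order, and give each one the value that minimizes the weight of its collisions with earlier elements. The colliding pairs then weigh at most $\Psi/K$, so $\Psi$ grows by a factor of at most $1+1/K$. At the end, $\Psi\le N^2\exp(\lceil\log N\rceil)\le2^{4\lceil\log N\rceil}$. Hence no pair collides more than $4\lceil\log N\rceil$ times.
\end{proof}

We call this list the \emph{$K$-family} on $U$, and we call the $K^2\lceil\log N\rceil$ sets $h^{-1}(j)$ its \emph{buckets}. Averaging over the maps shows that for all $x\in\mathbb R_{\ge0}^U$ and $u\in U$,
\begin{equation}\label{eq:bucket}
\text{some bucket $Y$ containing $u$ has }\ x(Y)\le x_u+4x(U)/K.
\end{equation}
We will use \eqref{eq:bucket} to single out large coordinates, as in the count-min sketch \cite{CM05}.

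The next three statements concern \emph{coin weighing}: a vector $x\in\mathbb Z_{\ge0}^U$ is hidden, and a \emph{sum query} on $Y\subseteq U$ returns $x(Y)$. The query bounds are classical \cite{Lin65,CM66,GK00,Bsh09} and we do not claim them as new. We include proofs because we need a constant number of rounds. The first statement is Lindstr\"om's construction \cite{Lin65,Lin71} in a convenient form.

\begin{lemma}\label{lem:lindstrom}
Let $b\ge1$ be an integer, let $g=4^b$, and let $U_1,\dots,U_g$ be a known partition of $U$ into possibly empty groups. Let $c^1,\dots,c^\ell\in\{0,\dots,2^b\}^U$ be known vectors. Suppose that, for each $i$, the restriction of $x$ to $U_i$ can be computed in polynomial time from the $\ell$ numbers $\sum_{u\in U_i}c^k_ux_u$, $k\in[\ell]$. Then $x$ can be found with $2g\ell$ sum queries in one round.
\end{lemma}

\begin{proof}
Exactly $g$ subsets of $[2b+1]$ have size at least $b+1$. List them as $R_1,\dots,R_g$ in order of non-increasing size. Each $R_i$ has at least $2^b$ subsets of even size. So for $u\in U_i$ and $k\in[\ell]$ we can fix a family $\cF^k_u$ of exactly $c^k_u$ even-size subsets of $R_i$. For every $k\in[\ell]$ and $T\subseteq[2b+1]$, query
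\[
S^k_T=\bigcup_{i=1}^g\{u\in U_i: T\cap R_i\in\cF^k_u\}.
\]

We decode the groups in order. Suppose $x$ is known on $U_1,\dots,U_{i-1}$, and let $y^k_T$ be $x(S^k_T)$ minus the contribution of those groups. Consider $\sum_{T\subseteq R_i}(-1)^{|T|}y^k_T$. An element $u\in U_i$ contributes $c^k_ux_u$ to this sum. If $u\in U_j$ with $j>i$, there is some $a\in R_i\setminus R_j$. Adding $a$ to $T$ or removing it flips the sign and leaves $T\cap R_j$ unchanged, so $u$ contributes $0$. The sum therefore equals $\sum_{u\in U_i}c^k_ux_u$. These $\ell$ numbers give $x$ on $U_i$.
\end{proof}

\begin{corollary}[Coin Weighing with Known Bounds]\label{cor:bounds}
Given integers $d_u\ge x_u$ with $\sum_ud_u=w$, one can find $x$ with $O(\lambda(w))$ sum queries in one round.
\end{corollary}

\begin{proof}
Let $b\ge1$ be the least integer with $4^b\ge2w/b+1$. Then $b=\Theta(\log(w+4))$ and $4^b=O(\lambda(w))$. Discard the elements with $d_u=0$, and query individually the at most $w/b$ elements with $d_u>b$. Pack the others greedily into groups whose $d$-values sum to at most $b$. Any two consecutive groups have total $d$-value more than $b$, so there are at most $2w/b+1\le4^b$ groups. Set $c_u=2^{z_u}$, where $z_u$ is the sum of the $d$-values of the elements preceding $u$ in its group. Since $x_u<2^{d_u}$, the entries of a group occupy disjoint blocks of bits in $\sum c_ux_u$. Apply Lemma~\ref{lem:lindstrom} with $\ell=1$.
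\end{proof}

When no bounds are known, we use Reed--Solomon syndrome decoding \cite{Mas69} in the following form. If $p$ is prime and a vector $z$ over $\mathbb F_p$, indexed by nonzero field elements, has at most $s$ nonzero entries, then $z$ can be computed from the values $\sum_uz_uu^k$, $0\le k<2s$, in time polynomial in $p$ and $s$.

\begin{lemma}[Sparse Coin Weighing]\label{lem:coins}
Suppose that $|U|\le N$ and that the unknown total $w=x(U)$ is at most $N$. Then $x$ can be found with $O(\lambda(w)\log N)$ sum queries in four rounds.
\end{lemma}

\begin{proof}
In the first round, query $w$, and stop if $w=0$. Put
\[
b=\max\{1,\lfloor\tfrac1{10}\log w\rfloor\},\qquad g=4^b\le4w^{1/5},\qquad K=g^2.
\]
In the second round, query all buckets of the $K$-family on $U$. This takes $O(w^{4/5}\log N)$ queries. Let $Z$ consist of the elements all of whose buckets weigh more than $5w/K$. By \eqref{eq:bucket}, each $u\in Z$ has $x_u>w/K$, so $|Z|<K$. In the third round, query the elements of $Z$ individually. Remove them from $U$ and subtract their weights from the bucket weights.

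Every remaining entry is at most $5w/K$. The average of $\sum_jx(h^{-1}(j))^2$ over the maps $h$ is therefore at most
\[
\sum_ux_u^2+\frac{4w^2}{K}\le\frac{9w^2}{K}.
\]
So some map has all its bucket weights at most $3w/g$, and the answers tell us which one. Distribute its buckets among $g$ groups, always adding the next bucket to a lightest group. Each group ends with weight at most $4w/g$, and so has at most $s=\lceil4w/g\rceil$ nonzero entries.

Choose a prime $N<p\le2N$ and identify $U$ with a subset of $[N]$. All entries of $x$ are less than $p$. Hence the restriction of $x$ to a group can be computed from the $2s$ sums $\sum_ux_u\,(u^k\bmod p)$ over that group, $0\le k<2s$. Write the coefficients $u^k\bmod p$ in base $2^b$. Each sum becomes a known integer combination of $\lceil\log(2N)/b\rceil$ sums with coefficients less than $2^b$. In the fourth round, apply Lemma~\ref{lem:lindstrom} with $\ell=2s\lceil\log(2N)/b\rceil$. Since $b=\Theta(\log(w+4))$ and $b\le\log(2N)$, the number of queries is
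\[
2g\ell=O\left((w+g)\frac{\log N}{b}\right)=O(\lambda(w)\log N).\qedhere
\]
\end{proof}

On a forest, $\CC$-queries simulate additive queries. This observation is the starting point of \cite{BMSX25}, where it is combined with the adaptive algorithm of \cite{Maz10}. To get a constant number of rounds, we instead weigh one bit of the vertex labels at a time, in the manner of \cite{GK00}, and use the leaf-pruning decoder of Becker et al.\ \cite{BMN11}.

\begin{lemma}[Reconstructing Forests]\label{lem:forest}
Let $A,B$ be given disjoint independent sets with $|A\cup B|\le N$. If $G[A\cup B]$ is a forest with an unknown number $w$ of edges, it can be reconstructed with $O(\lambda(w)\log N)$ $\CC$-queries in five rounds.
\end{lemma}

\begin{proof}
For $X\subseteq A$ and $Y\subseteq B$, Fact~\ref{fact:rank}(a) gives $\rk(X\cup Y)=\sum_{a\in X}\deg(a,Y)$. So for any fixed $Y$ we have sum queries to the vector $(\deg(a,Y))_{a\in A}$. Taking $Y=B$, Lemma~\ref{lem:coins} finds the degrees of all vertices of $A$.

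Give the vertices distinct labels in $\{0,1\}^{\lceil\log N\rceil}$, and let $B_i$ be the set of vertices of $B$ whose $i$-th bit is $1$. The vector $(\deg(a,B_i))_{a\in A}$ is bounded entrywise by the degree vector, whose sum is $w$. Corollary~\ref{cor:bounds} finds it with $O(\lambda(w))$ queries. We do this for all $i$ in one round. In parallel, we run the whole procedure with $A$ and $B$ exchanged.

For each vertex we now know its degree and the integer vector sum of its neighbors' labels. At a leaf, this sum is the label of its neighbor. Record that edge, subtract it from the data of both endpoints, and repeat. A forest with an edge has a leaf, so all edges are found.
\end{proof}

Our last tool finds a small set of special vertices. A search tree that splits sets evenly by size would be too deep when $n$ is much larger than $m$. We split sets according to their effect on the rank instead.

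\begin{lemma}[Searching]\label{lem:search}
Let $U\subseteq W\subseteq V$ with $|W|\le N$, and let $Q\ge100$ be a given integer with $\rk(W)\le Q^{200}$. Let $\cP$ be a family of subsets of $U$ such that:
\begin{itemize}
\item $\cP$ is closed under taking supersets within $U$;
\item membership in $\cP$ can be tested with $O(1)$ non-adaptive $\CC$-queries;
\item every member of $\cP$ contains a non-isolated vertex of $G[W]$.
\end{itemize}
Let $k$ be the largest number of pairwise disjoint members of $\cP$, which need not be known. Then all $v$ with $\{v\}\in\cP$ can be found with $O(1+kQ^2\log N)$ $\CC$-queries in $O(1)$ rounds.
\end{lemma}

\begin{proof}
Put $\delta(Y)=\rk(W)-\rk(W\setminus Y)$. This function is monotone, and each value costs one query once $\rk(W)$ is known. By Fact~\ref{fact:rank}(d), it is at least $1$ on every member of $\cP$.

We first show how to \emph{split} a set $P\in\cP$ in one round. Query $w=\delta(P)$, and query $\delta$ on all buckets of the $Q$-family on $P$. Call a bucket $Y$ \emph{light} if $\delta(Y)\le10w/Q$. We claim that fewer than $Q$ vertices of $P$ lie in no light bucket.

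To prove this, extend a maximal forest of $G[W\setminus P]$ to a maximal forest $F$ of $G[W]$. Exactly $w$ edges of $F$ touch $P$, so the weights $x_v=\deg_F(v)$ satisfy $x(P)\le2w$. Deleting a set $Y\subseteq P$ from $F$ leaves a forest in $G[W\setminus Y]$ with at least $\rk(W)-x(Y)$ edges. Hence $\delta(Y)\le x(Y)$. By \eqref{eq:bucket}, every vertex with $x_v\le2w/Q$ lies in a light bucket. Fewer than $Q$ vertices of $P$ have $x_v>2w/Q$, which proves the claim.

Assign each vertex to the first light bucket that contains it, and make each remaining vertex a singleton. This partitions $P$ into $O(Q^2\log N)$ parts. Each part is a singleton or has $\delta$-value at most $10w/Q\le w/\sqrt Q$.

The search keeps a collection of disjoint \emph{active} members of $\cP$. If $U\notin\cP$ there is nothing to find; otherwise we start with $U$. In each stage we split all active sets and test every part for membership. We discard the non-members, output the singleton members, and let the other members be the new active sets. If $\{v\}\in\cP$, a part containing $v$ is never discarded.

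A stage takes two rounds and $O(kQ^2\log N)$ queries. After $i$ stages, every active set $P$ satisfies $1\le\delta(P)\le Q^{200-i/2}$. So no active set remains after $401$ stages.
\end{proof}

\section{Deterministic Algorithm}

\subsection{Technical Overview for the Deterministic Algorithm}\label{sec:overview}

Like \cite{BMSX25}, we reduce the problem to forests. They obtain forests by random sampling. We use the fact that the quality of a partition into $K$ parts can be measured with only $K$ queries. We can therefore afford to measure every partition in a small hash family and keep the best one. This idea is used twice, once maximizing a sum of ranks and once minimizing it.

\paragraph{Maximizing the rank removes cycles.}
Suppose $G$ is bipartite with known sides $A,B$ and has small degrees. For a partition $X_1,\dots,X_K$ of $A$, the sum $\sum_j\rk(X_j\cup B)$ equals $m$ minus the number of independent cycles left in the pieces. We do not know $m$, but it is the same for every partition. So the partition with the largest sum leaves the fewest cycles. We show that it reduces their number by a factor $\sqrt K$. If $K$ is a small power of $m$, a constant number of such refinements leaves only forests.

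\paragraph{Minimizing the rank gives a coloring.}
For a general graph, the partition with the smallest sum of ranks properly colors all but $O(m/K)$ vertices with $K$ colors. We first use a small $K$. The vertices left uncolored are then few enough to admit hash families with only $K$ maps, for this and every larger $K$. Trying such a family costs $K^2$ queries. Thus all scales $K=2^j$ up to about $\sqrt m$ can be tried at once, at total cost $O(m)$.

\paragraph{Final algorithm.}
Each vertex takes its color from the first scale at which it has no conflict, and we run the bipartite algorithm on every pair of color classes. There may be $\Theta(m)$ pairs, so we cannot pay an overhead of $\log n$ for each. However, the scales with many classes contain few vertices. This makes the overheads sum to $O(m)$.

\subsection{A Key Subroutine}\label{sec:key}

\begin{lemma}[Reconstructing Bipartite Graphs]\label{lem:bipartite}
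Let $A,B$ be given disjoint independent sets with $|A\cup B|\le N$, where $N\ge2$, and let $\mu=e(A\cup B)$ be unknown. Then $G[A\cup B]$ can be reconstructed with $O(\lambda(\mu)\log N)$ $\CC$-queries in $O(1)$ rounds.
\end{lemma}

The main step is to cut a bipartite graph of small degree into forests. For disjoint independent sets $A,B$ and $X\subseteq A$, define the \emph{excess}
\[
\ex(X)=e(X\cup B)-\rk(X\cup B).
\]
This is the least number of edges whose deletion makes $G[X\cup B]$ a forest. We cannot query the excess, but we can reduce it.

\begin{lemma}[Reducing the Excess]\label{lem:excess}
Let $A,B$ be disjoint independent sets with $|A|\le N$. Suppose that each vertex of $B$ has at most $D$ neighbors in $A$, for a given integer $D\ge1$, and put $K=4D^4$. For any $X\subseteq A$, one round of $O(K^2\log N)$ $\CC$-queries suffices to decide whether $\ex(X)=0$ and to find a partition $X_1,\dots,X_K$ of $X$ with
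\[
\sum_{j=1}^K\ex(X_j)\le\frac{\ex(X)}{\sqrt K}.
\]
\end{lemma}

\begin{proof}
Query $\rk(X\cup B)$, and query $\rk(Y\cup B)$ for each bucket $Y$ of the $K$-family on $X$. For a map $h$ with buckets $X_1,\dots,X_K$, each edge of $G[X\cup B]$ lies in exactly one of the graphs $G[X_j\cup B]$. Therefore
\begin{equation}\label{eq:gain}
\sum_j\rk(X_j\cup B)-\rk(X\cup B)=\ex(X)-\sum_j\ex(X_j).
\end{equation}
We choose $h$ to maximize the left side, which we know. This choice minimizes $\sum_j\ex(X_j)$.

To bound the minimum, fix a maximal forest of $G[X\cup B]$. Let $\Phi$ be the set of endpoints in $B$ of the $\ex(X)$ edges outside it. Then $|\Phi|\le\ex(X)$, and every cycle of $G[X\cup B]$ meets $\Phi$. So $G[X_j\cup B]$ becomes a forest if we keep at most one edge at each vertex of $\Phi$. This gives
\[
\sum_j\ex(X_j)\le\sum_{v\in\Phi}\sum_j\max\{\deg(v,X_j)-1,0\}\le\sum_{v\in\Phi}\sum_j\binom{\deg(v,X_j)}2.
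\]
For a fixed $v$, the last inner sum counts the pairs of neighbors of $v$ that collide under $h$. The average of the right side over the family is thus at most
\[
\ex(X)\binom D2\frac4K\le\frac{\ex(X)}{2D^2}=\frac{\ex(X)}{\sqrt K}.
\]
This proves the bound. It also shows that, for the chosen $h$, the quantity \eqref{eq:gain} lies between $\ex(X)/2$ and $\ex(X)$. So that quantity is zero exactly when $\ex(X)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bipartite}]
Query $\rho=\rk(A\cup B)$, and stop if $\rho=0$. By Fact~\ref{fact:rank}, $\rho\le\mu\le\rho^2$. Set
\[
Q=\max\{100,\lceil\rho^{1/200}\rceil\},\qquad D=Q^3,\qquad K=4D^4.
\]
Then $\rho\le Q^{200}$, $\mu\le Q^{400}$ and $K=O(\mu^{0.06})$. Call a vertex \emph{heavy} if its degree in $G[A\cup B]$ exceeds $D$.

\emph{Step 1: find the heavy vertices.}
Apply Lemma~\ref{lem:search} with $W=A\cup B$, $U=A$ and
\[
\cP=\{Y\subseteq A:\rk(Y\cup B)>D\}.
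\]
This family is closed under supersets. Each member is incident to more than $D$ edges of $G[W]$, so it contains a non-isolated vertex, and $k\le\mu/D$. Since $\rk(\{a\}\cup B)=\deg(a,B)$, the singleton members are exactly the heavy vertices of $A$. Do the same for $B$. The cost is $O(1+(\mu/Q)\log N)$, which is $O(\lambda(\mu)\log N)$ because $Q\ge\mu^{1/400}$.

\emph{Step 2: find their edges.}
For a heavy $a\in A$ and any $Y\subseteq B$ we have $\rk(\{a\}\cup Y)=\deg(a,Y)$. So Lemma~\ref{lem:coins} finds the indicator vector of the neighbors of $a$. Heavy vertices of $B$ are treated symmetrically, and all these calls run in parallel. A degree $d>D$ satisfies $\lambda(d)\le2d/\log D$, and the degrees sum to at most $2\mu$. The cost is therefore $O(\mu\log N/\log D)=O(\lambda(\mu)\log N)$.

\emph{Step 3: cut the rest into forests.}
Delete the heavy vertices from $A$ and $B$. We grow a tree of subsets with root $A$, one depth per round. Apply Lemma~\ref{lem:excess} to each node $X$ at the current depth. If $\ex(X)=0$, then $X$ is a leaf. Otherwise its children are $X_1,\dots,X_K$.

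At depth $i$ there are at most $K^i$ nodes, and their total excess is at most $\mu K^{-i/2}$. An internal node has excess at least $1$. Since $\mu\le Q^{400}$ and $\sqrt K\ge Q^6$, the tree has depth $O(1)$. Moreover, the number of internal nodes at depth $i$ is at most
\[
\min\{K^i,\mu K^{-i/2}\}\le(K^i)^{1/3}(\mu K^{-i/2})^{2/3}=\mu^{2/3}.
\]
So the tree has $O(K\mu^{2/3})=O(\mu^{3/4})$ nodes, and building it costs $O(K^3\mu^{2/3}\log N)=O(\mu^{0.85}\log N)$ queries.

\emph{Step 4: reconstruct the forests.}
The leaves partition $A$, and $G[X\cup B]$ is a forest for each leaf $X$. Apply Lemma~\ref{lem:forest} to all these forests in parallel. Each edge not found in Step~2 lies in exactly one of them. By Fact~\ref{fact:sum}, the cost is $O(\lambda(\mu)\log N)$.

Each step takes $O(1)$ rounds and $O(\lambda(\mu)\log N)$ queries, as required.
\end{proof}

\subsection{Details of the Deterministic Algorithm}\label{sec:details}

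We return to a general graph $G$ with exactly $m$ edges. The algorithm first queries $\rho=\rk(V)$, and stops if $\rho=0$. Otherwise $1\le\rho\le m\le\rho^2$. Let $K_0$ be the least power of two with $K_0^8\ge2\rho$, and put $K_j=2^jK_0$. Note that
\[
m^{1/16}\le\rho^{1/8}\le K_0=O(m^{1/8}).
\]

\paragraph{The levels.}
At each \emph{level} $j\ge0$ we have a family of maps with $K_j$ possible values, described below. The \emph{score} of a map $h$ is $\sum_y\rk(h^{-1}(y))$, the sum of the ranks of its buckets. Let $h_j$ be the first map of least score in the family, and let $s_j$ be its score. Let $Z_j$ be the set of vertices in the domain of $h_j$ that have a neighbor in their own bucket. To \emph{evaluate} a level is to query all buckets of its family, which reveals $h_j$ and $s_j$.

\begin{itemize}
\item Level $0$ uses the $K_0$-family on $V$ from Lemma~\ref{lem:hash}. By Fact~\ref{fact:rank}(b,c), $|Z_0|\le2s_0\le2\rho\le K_0^8$.
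\item At a level $j\ge1$, the domain is $Z_0$. Assign to the vertices $v\in Z_0$ distinct polynomials $f_v$ of degree at most $7$ over $\mathbb F_{K_j}$, which is possible because $|Z_0|\le K_j^8$. The family consists of the $K_j$ maps $v\mapsto f_v(z)$, for $z\in\mathbb F_{K_j}$. Two vertices collide under at most $7$ of them.
\end{itemize}
These polynomial families are familiar from superimposed codes \cite{KS64} and distributed coloring \cite{Lin92,Kuh09}. Evaluating a level $j\ge1$ costs $K_j^2$ queries, and these queries depend only on $Z_0$ and $j$.

The score of a map is at most the number of edges whose endpoints collide. Averaging over the family and using Fact~\ref{fact:rank}(b), we get
\begin{equation}\label{eq:score}
s_j\le\frac{7m}{K_j}\qquad\text{and}\qquad|Z_j|\le2s_j\qquad\text{for all }j\ge0.
\end{equation}
Put $t_j=\min\{s_0,\dots,s_j\}$, and let $J$ be the least $j$ with $t_j\le K_j$. If $J\ge1$, then $K_{J-1}<t_{J-1}\le7m/K_{J-1}$. Hence
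\begin{equation}\label{eq:top}
J=0\qquad\text{or}\qquad K_J<2\sqrt{7m}.
\end{equation}
In both cases $K_J=O(\sqrt m)$.

\paragraph{The algorithm.}
\begin{enumerate}
\item Evaluate level $0$ and find $Z_0$.
\item Evaluate levels $1,\dots,J$, and possibly some further ones. This determines $J$.
\item Find $Z_1,\dots,Z_J$.
\item Give each vertex $v$ the color $(j,h_j(v))$, where $j\le J$ is least with $v\notin Z_j$. If there is no such $j$, give $v$ a color of its own.
\item For all pairs of distinct nonempty color classes $I,I'$ in parallel, reconstruct $G[I\cup I']$ by Lemma~\ref{lem:bipartite} with $N=|I|+|I'|$.
\end{enumerate}
Let $\cA$ be the set of nonempty color classes from level $0$, and let $\cB$ be the set of all other nonempty classes.

\begin{lemma}\label{lem:classes}
Every color class is an independent set. Moreover,
\[
|\cA|=O(m^{1/8})\qquad\text{and}\qquad|\cB|\le\sum_{I\in\cB}|I|^{1/3}=O(\sqrt m).
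\]
\end{lemma}

\begin{proof}
The vertices of color $(j,y)$ lie in the bucket $h_j^{-1}(y)$ and have no neighbor in it. All other classes are singletons. So every class is independent. Also $|\cA|\le K_0=O(m^{1/8})$.

The vertices colored at a level $j\ge1$ lie in $Z_{j-1}$. By \eqref{eq:score}, there are at most $28m/K_j$ of them. They form at most $K_j$ classes, so by concavity their contribution to $\sum_I|I|^{1/3}$ is at most
\[
K_j^{2/3}\left(\frac{28m}{K_j}\right)^{1/3}=(28mK_j)^{1/3}.
\]
These bounds grow geometrically with $j$, and their sum is $O((mK_J)^{1/3})=O(\sqrt m)$. A vertex that is given a color of its own lies in all of $Z_0,\dots,Z_J$. There are at most $2t_J\le2K_J=O(\sqrt m)$ such vertices.
\end{proof}

\begin{lemma}\label{lem:cost}
The algorithm reconstructs $G$. All steps other than Step~2 can be carried out, with no knowledge of $m$, using $O(\lambda(m)\log n)$ queries and $O(1)$ rounds.
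\end{lemma}

\begin{proof}
By Lemma~\ref{lem:classes}, the calls in Step~5 are valid and each edge belongs to exactly one of them. So the output is correct. In counting queries we use that $m=O(\lambda(m)\log n)$, which holds because $m\le n^2$.

\emph{Step 1.}
Evaluating level $0$ costs $K_0^2\lceil\log n\rceil=O(m^{1/4}\log n)$ queries. To find $Z_0$, apply Lemma~\ref{lem:search} in parallel to each bucket $W$ of $h_0$, with
\[
U=W,\qquad Q=\max\{100,\lceil\rho^{1/200}\rceil\},\qquad\cP=\{Y\subseteq W:\rk(W\setminus Y)<\rk(W)\}.
\]
By Fact~\ref{fact:rank}, the hypotheses hold, the singleton members are the vertices of $Z_0\cap W$, and $k\le2\,\rk(W)$. The total cost is $O(K_0+s_0Q^2\log n)$. This is $O(\lambda(m)\log n)$, since
\[
s_0Q^2=O\big(m\rho^{-1/8}\rho^{1/100}\big)=O\big(m\rho^{-1/10}\big)=O\big(m^{19/20}\big).
\]

\emph{Steps 3 and 4.}
Let $1\le j\le J$, and let $v\in Z_0$ lie in the bucket $W$ of $h_j$. Then $v\in Z_j$ if and only if $\rk(W\setminus\{v\})<\rk(W)$, and $\rk(W)$ is already known. So Step~3 takes one round and $J|Z_0|=O(m^{15/16}\log(2m))=O(m)$ queries. Step~4 makes no queries.

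\emph{Step 5, pairs with a class in $\cA$.}
By Lemma~\ref{lem:classes}, there are $O(m^{5/8})$ such pairs. They contain at most $m$ edges in total, and each has $N\le n$. By Lemma~\ref{lem:bipartite} and Fact~\ref{fact:sum}, they cost $O(\lambda(m)\log n)$ queries.

\emph{Step 5, pairs with both classes in $\cB$.}
Consider a pair with $N$ vertices and $\mu$ edges. By \eqref{eq:lambda} with $Q=2N^{1/4}$,
\[
\lambda(\mu)\log N\le12\mu+4N^{1/4}\log N=O(\mu+N^{1/3}).
\]
We have $N^{1/3}\le|I|^{1/3}+|I'|^{1/3}$. By Lemma~\ref{lem:classes}, the total cost of these pairs is therefore
\[
O\Big(m+|\cB|\sum_{I\in\cB}|I|^{1/3}\Big)=O(m).
\]
The calls in Step~5 run in parallel, so they take $O(1)$ rounds together.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Step~2, evaluate in a single round all levels $j\ge1$ with $K_j\le2\sqrt{7M}$. By \eqref{eq:top}, these include the levels $1,\dots,J$. The number of queries is $\sum_jK_j^2=O(M)$. By Lemma~\ref{lem:cost}, the whole algorithm uses $O(1)$ rounds and
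\[
O\big(M+\lambda(m)\log n\big)=O\left(\frac{M\log n}{\log M}\right)
\]
queries, where we used $m\le M\le n^2$. Every field and every hash range in the algorithm has size $O(n)$. The fields can thus be constructed by exhaustive search, and the running time is polynomial in $n$.
\end{proof}

\section{Algorithm for an Unknown Number of Edges}\label{sec:unknown}

Without $M$, the only difficulty is to decide how many levels we can afford in Step~2. A large score certifies that the graph has many edges, and so justifies a larger budget for the next round.

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
We carry out Step~2 in batches of one round each. Suppose that levels $0,\dots,j$ have been evaluated. If $t_j\le K_j$, then $J\le j$ and Step~2 is complete. Otherwise, let $j'$ be the least index with
\[
K_{j'}\ge2\sqrt{K_jt_j}.
\]
Then $j'>j$, and the next batch evaluates levels $j+1,\dots,j'$.

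By \eqref{eq:score}, $K_jt_j\le7m$, so the minimality of $j'$ gives $K_{j'}<4\sqrt{7m}$. Each level is evaluated at most once. All batches together therefore cost $\sum_iK_i^2=O(m)$ queries.

To count the batches, we follow the ratio $t_j/K_j$ at the last evaluated level. It starts at $t_0/K_0\le m$, and each batch gives
\[
\frac{t_{j'}}{K_{j'}}\le\frac{t_j}{2\sqrt{K_jt_j}}=\frac12\sqrt{\frac{t_j}{K_j}}.
\]
After $i\ge1$ batches the ratio is at most $\frac12m^{2^{-i}}$, which is at most $1$ once $2^i\ge\log m$. For $m\ge2$ there are thus at most $\log\log m+1$ batches. Lemma~\ref{lem:cost} accounts for the other steps.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We show that a fairly sparse graph can imitate the complete graph on any short list of queries. An algorithm whose budget depends on the true number of edges must therefore raise its number of queries gradually.

\begin{lemma}\label{lem:imitate}
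Let $q\ge1$. For any family of at most $q$ nonempty subsets of $V$, there is a graph on $V$ with at most $2n\sqrt q$ edges in which each of these sets induces a connected subgraph.
\end{lemma}

\begin{proof}
While some vertex lies in at least $\sqrt q$ of the remaining sets, join it to all other vertices and remove the sets that contain it. Each removed set now induces a connected subgraph. This happens at most $\sqrt q$ times and adds at most $n\sqrt q$ edges. Afterwards each vertex lies in fewer than $\sqrt q$ remaining sets, so their sizes sum to at most $n\sqrt q$. Add a spanning path on each of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the algorithm on the complete graph. Let $R$ be the number of rounds, and let $q_i$ be the total number of queries in the first $i$ rounds. Put $a=3Cn$. We claim that
\[
q_i\le a^{2-2^{1-i}}\qquad\text{for }1\le i\le R.
\]
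The first round is the same as on the empty graph, so $q_1\le Cn\le a$. Assume the claim for some $i<R$. By Lemma~\ref{lem:imitate}, some graph $H$ with at most $2na^{1-2^{-i}}$ edges gives the same answers as the complete graph in the first $i$ rounds. The algorithm is deterministic, so its first $i+1$ rounds are the same on both graphs. Its query bound on $H$ gives
\[
q_{i+1}\le C\big(2na^{1-2^{-i}}+n\big)\le a^{2-2^{-i}},
\]
which proves the claim.

As observed in \cite{BMSX25}, deleting an edge $uv$ from the complete graph changes the answer only to the query $\{u,v\}$. A correct algorithm must therefore query every pair, and $q_R\ge\binom n2\ge n^2/4$. Together with the claim, this gives
\[
n^{2^{1-R}}\le a^{2^{1-R}}\le\frac{4a^2}{n^2}=(6C)^2.
\]
Hence $2^R\ge\log n/\log(6C)$.
\end{proof}

\section{Conclusion and Open Questions}

The optimal $\CC$-query bound for graph reconstruction can be met deterministically and in polynomial time. A constant number of rounds suffices when a bound on the number of edges is supplied. Without one, $\log\log n\pm O(1)$ rounds are necessary and sufficient in the worst case. We have not determined the constant in the first setting, where one round is ruled out by \cite[Theorem 1.3]{BMSX25}.

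\begin{question}[Deterministic rounds]
Given $M$, what is the least number of rounds in which a deterministic algorithm can reconstruct the graph with $O(\frac{M\log n}{\log M})$ $\CC$-queries?
\end{question}

Our way of choosing a partition relies on numerical answers. It therefore does not settle the corresponding question of Abasi and Bshouty \cite{AB19} for the weaker oracle.

\begin{question}[Independent set queries]
Given $M$, can a deterministic algorithm reconstruct the graph with $O(M\log n)$ $\IS$-queries in a constant number of rounds?
\end{question}

\end{document}
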